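# The Sample Complexity of Generative Modeling of Induced Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking $N$ assets by a score and listing their returns in that order gives the induced order statistics (IOS), which a simulator must reproduce to stress-test rank-based portfolios. We study how many such vectors are needed to train a generator. Assets are i.i.d., scores have a continuous distribution, returns lie in $[0,1]$, and nothing is assumed about the copula. The generator must match all $N$ returns at once within a tolerance $\delta<1/2$, up to a fixed failure probability. Put $q=\lceil 1/(2\delta)\rceil$. For fixed $\delta$, the minimax number of training vectors is $N\exp\big((1+o(1))\sqrt{\ln q\,\ln N}\big)$. For $q\ge\sqrt N$, it is $qN^{3/2}$ up to factors polylogarithmic in $Nq$. In both regimes the minimax risk falls from one to zero at this threshold. The lower bounds hold for every learner, and the upper bounds use a minimum-distance estimator that is not computationally efficient. If the scores are recorded as well, $\mathcal O(qN)$ vectors suffice.

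## 1 Introduction

An impact portfolio assigns weights to assets according to their rank in some score. Its performance therefore depends on the returns listed in score order, the IOS [Lo and Zhang, 2021, Lo et al., 2022]. Pachebat [2025] bounds the size of ReLU networks that generate uniform order statistics. That work leaves open the case needed in applications: generating IOS when the dependence between score and return has to be learned.

The first obstacle in that case is statistical. With returns in $q$ classes, an IOS vector has $q^N$ possible values. The conditional law of the return may oscillate arbitrarily fast in the score. A ranked vector also hides the score behind each return, so different training vectors are not aligned with one another.

We show that nearly linearly many vectors nevertheless suffice at any fixed tolerance, for every copula. A linear number does not suffice, and we identify the excess factor, including the leading constant in its exponent. The proofs view the IOS law as the signature of a monotone path and measure how much of that path is statistically visible.

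**Contributions.** For i.i.d. assets with bounded returns, we prove: (i) a sharp threshold at $N\exp\big((1+o(1))\sqrt{\ln q\ln N}\big)$ training vectors when the tolerance is fixed; (ii) a threshold at $qN^{3/2}$, up to logarithms, when $q\ge\sqrt N$; (iii) for comparison, an $\mathcal O(qN)$ bound when scores are recorded, so that discarding them has an unbounded cost in both regimes.

## 2 Background

Let $(X_i,Y_i)_{i\le N}$ be i.i.d., where $X_i$ has a continuous cdf $F$ and $Y_i\in[0,1]$. The IOS $(Y_{[1:N]},\dots,Y_{[N:N]})$ are the $Y_i$ listed by increasing $X_i$ [David, 1973, Bhattacharya, 1974].

**Learning problem.** A learner sees $m$ independent IOS vectors with law $P$ and outputs a law $\hat P$ on $[0,1]^N$. For $0<\delta<1/2$, its loss is

$$d_\delta(P,\hat P)=\inf\ \mathbb P\big(\|V-\hat V\|_\infty>\delta\big),\tag{1}$$

with the infimum taken over couplings of $V\sim P$ and $\hat V\sim\hat P$. When $\|V-\hat V\|_\infty\le\delta$, every rank-based portfolio of gross exposure one has true and simulated returns within $\delta$. The minimax risk is the infimum over learners of the supremum of $\mathbb E\,d_\delta$ over all laws of $(X,Y)$.

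**Reduction to $q$ classes.** Let $q=\lceil1/(2\delta)\rceil$. The minimax risk equals the minimax total variation (TV) risk for returns in $[q]=\{1,\dots,q\}$. In one direction, split $[0,1]$ into $q$ intervals of length $1/q\le2\delta$ and generate their midpoints. In the other, restrict $Y$ to $q$ points spaced by $1/(q-1)>2\delta$ and round the learner's output to the nearest point.

We write $\mathcal R(N,q,m)$ for this common risk, and $m^*(N,q,\varepsilon)$ for the least $m$ with $\mathcal R\le\varepsilon$. From now on, classes are *letters* and IOS vectors are *words*.

**Signature representation.** A *profile* $\nu=(\nu_y)_{y\in[q]}$ is a family of nonnegative integrable densities on an interval, with total mass $|\nu|$. For a word $w$ of length $|w|=t$, put

$$S_\nu(w)=\int_{x_1<\dots<x_t}\nu_{w_1}(x_1)\cdots\nu_{w_t}(x_t)\,dx,\qquad S_\nu(\varnothing)=1.\tag{2}$$

The noncommutative series $S_\nu=\sum_wS_\nu(w)\,w$ is the *signature*. It is invariant under increasing changes of variable, and concatenating profiles multiplies signatures [Chen, 1954]. Since $\sum_{|w|=t}S_\nu(w)=|\nu|^t/t!$, we obtain two probability laws:

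$$P^t_\nu(w)=t!\,|\nu|^{-t}S_\nu(w)\quad(|w|=t),\qquad \Pi_\nu(w)=e^{-|\nu|}S_\nu(w).\tag{3}$$

The first is the IOS law of $t$ assets drawn from $\nu/|\nu|$. The second is the law of the word read from a Poisson process of intensity $\nu$. Our target is $P^N_\nu$, where $\nu_y(x)=\mathbb P(Y=y\mid NF(X)=x)$ on $[0,N]$.

## 3 Theory

All limits are taken as $N\to\infty$. The estimator is described in Appendix A, and the proofs are in Appendix C.

**Theorem 1** (Fixed tolerance)**.** *Fix $q\ge2$. There is a constant $C=C(q)$ such that*

$$\mathcal R(N,q,m)\to0\quad\text{if}\quad\ln\frac mN\ge\sqrt{\ln q\,\ln N}+C(\ln\ln N)^2,$$

$$\mathcal R(N,q,m)\to1\quad\text{if}\quad\ln\frac mN\le\sqrt{\ln q\,\ln N}-C(\ln N)^{1/4}\ln\ln N.$$

*In particular, for every fixed $\varepsilon\in(0,1)$,*

$$m^*(N,q,\varepsilon)=N\exp\Big((1+o(1))\sqrt{\ln q\,\ln N}\Big).\tag{4}$$

**Theorem 2** (Fine tolerance)**.** *Let $q\ge2$ depend arbitrarily on $N$. If $m\ge qN^{3/2}\ln^3(Nq)$, then $\mathcal R(N,q,m)\to0$. If $q\ge\sqrt N$ and $m\le qN^{3/2}/\ln^{11}N$, then $\mathcal R(N,q,m)\to1$.*

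**Proposition 3** (Recorded scores)**.** *Let $Y\in[q]$, and suppose that all $mN$ pairs $(X,Y)$ are observed. Let $\hat P$ be the law obtained by drawing $N$ of these pairs without replacement and ranking them. Then $\mathbb E\,\mathrm{TV}(\hat P,P)\le C\sqrt{qN/m}$ for an absolute constant $C$.*

**Discussion and intuition.** Consider a stretch of scores that holds one asset on average, and subdivide it as a $q$-ary tree of depth $J$. At depth $j$, store the probabilities of words of length at most $J-j+1$. This takes about $q^J$ numbers. They determine the ranking unless there is a *nested collision*, in which one more asset crowds in at every scale. That event has probability about $q^{-J^2/2}$.

A collision is hard to detect, because the same word usually arises from well-separated assets too. Its probability therefore enters the squared Hellinger distance quadratically. A regularity argument makes this valid for every copula. Summing over $N$ stretches gives the condition $Nq^{-J^2}\approx1$, so $q^J\approx\exp\sqrt{\ln q\ln N}$. For the lower bound, nested commutators show that almost this many numbers can be varied independently and visibly.

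The proofs also bound the capacity needed by any architecture. Consider the least $s$ for which some list of $2^s$ generators contains one within loss $\varepsilon$ of each IOS law. The covers and packings of Appendix C show that $s$ obeys the same estimates as $m^*$ in both regimes.

## 4 Discussion

**Related work.** Pachebat [2025] studies the approximation of a known law of order statistics. Lo et al. [2022] study portfolios built from IOS with a given copula. Bugni et al. [2026] compare the concomitants near a fixed covariate value with an i.i.d. sample, under regularity assumptions. We know of no earlier minimax bound for learning the full IOS law with an unrestricted copula.

The laws $P^t_\nu$ are the subsequence densities of word limits [Hàn et al., 2021]. Trace reconstruction and population recovery use similar random subsequences, but aim to recover their source [Ban et al., 2019]. At constant deletion probability, that goal needs superpolynomially many samples [OpenAI, 2026]. We only ask for the law of the observations.

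Several ingredients have precedents:

- Axenovich et al. [2013] prove an additive regularity lemma for words. We need a multiplicative one.
- Ferrucci et al. [2026] study concise representations of paths through truncated signatures.
- Realizing Lie brackets by commutators is the classical proof of Chow's theorem [Friz and Victoir, 2010].
- Dudík and Schulman [2003] meet the scale $\exp\sqrt{\ln n}$ when constructing words with equal subsequence counts.
- Passing from global to local entropy by pigeonholing is used by Yang and Barron [1999]. We add a thinning argument that places the local packing at a prescribed radius.

**Limitations.** Assets are i.i.d., training vectors are independent, and returns are bounded. The results are asymptotic and information-theoretic, and say nothing about gradient training. The bounds are not matched when $q\to\infty$ with $q<\sqrt N$. We do not determine the dependence on a vanishing $\varepsilon$.

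**Conclusion and outlook.** At fixed tolerance, IOS generators can be learned from $N^{1+o(1)}$ ranked vectors without a copula model. Keeping the scores removes the superlinear factor. The main remaining questions are the intermediate range of $q$ and whether a polynomial-time learner can reach the threshold from ranked vectors alone.

## A Algorithm

**Algorithm 1: Learning and sampling IOS**

*Input:* the empirical law $P_{\rm emp}$ of the training words, and candidate profiles $\nu^1,\dots,\nu^M$ from Appendix C.2 or C.3, with laws $P_i=P^N_{\nu^i}$.

1. Form the discriminators $A_{jk}=\{w:P_j(w)>P_k(w)\}$.
2. Choose $i$ minimizing $\max_{j,k}|P_i(A_{jk})-P_{\rm emp}(A_{jk})|$, and set $\hat P=P_i$.
3. To sample, draw uniform order statistics $U_{1:N},\dots,U_{N:N}$ by the representation of Sukhatme [1937].
4. Independently at each rank $r$, draw class $y$ with probability $\nu^i_y(NU_{r:N})$ and output its midpoint $(2y-1)/(2q)$.

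## B Standard Results

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The metric $H$ decreases under Markov kernels and satisfies $H^2/2\le\mathrm{TV}\le H$. Over products, $H^2$ is subadditive and $1-H^2/2$ is multiplicative.

**Lemma 1** (Yatracos [1985]; Devroye and Lugosi [2001], Ch. 6)**.** *Given $m$ samples from any $P$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}(\hat P,P)\le3\min_i\mathrm{TV}(P_i,P)+C\sqrt{\ln(2M)/m}.$$

**Lemma 2** (Fano's inequality for lists)**.** *Let $c$ be uniform on a finite set $\mathcal C$. A list of at most $L<|\mathcal C|$ elements, computed from $m$ samples of $P_c$, contains $c$ with probability at most*
$$\frac{m\max_{c,c'}\mathrm{KL}(P_c\|P_{c'})+\ln2}{\ln(|\mathcal C|/L)}.$$

**Lemma 3** (From Witt's formula; Reutenauer [1993])**.** *If $b^r\ge16$, the brackets $[x_{i_1},[x_{i_2},\dots,x_{i_r}]]$ in $b$ noncommuting variables span a space of dimension at least $b^r/(2r)$.*

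Finally, let $p_\alpha$ be the Poisson mass function with mean $\alpha$. For $\alpha\le N/2$,

$$\mathbb P\big(\mathrm{Bin}(N,\alpha/N)=t\big)=p_\alpha(t)\,\frac{p_{N-\alpha}(N-t)}{p_N(N)}\le4\,p_\alpha(t),\tag{5}$$

since $\max p_\beta\le\beta^{-1/2}$ and $p_N(N)\ge1/(e\sqrt N)$.

## C Proofs

Constants may depend on $q$ in C.2 and C.5, and are absolute elsewhere. In C.2–C.6, $N$ is sufficiently large. Terms $0/0$ are read as zero.

### C.1 Cutting a profile

Put $D^2(\nu,\nu')=\sum_w\big(\sqrt{S_\nu(w)}-\sqrt{S_{\nu'}(w)}\big)^2$, summing over words of all lengths.

**Lemma 4.** *Let $\nu,\nu'$ have mass $N$, and cut each into $B$ consecutive pieces $\nu^{(i)},\nu'^{(i)}$ of positive mass. Then*
$$\mathrm{TV}(P^N_\nu,P^N_{\nu'})\le3\Big(\sum_iD^2(\nu^{(i)},\nu'^{(i)})\Big)^{1/2}.$$

*Proof.* Let $\alpha_i,\alpha_i'$ be the masses of the pieces, and $D_i$ the distances in the sum. The numbers $t_i$ of assets in the pieces are multinomial. The squared Hellinger distance between the two multinomial laws is at most $\sum_i(\sqrt{\alpha_i}-\sqrt{\alpha'_i})^2$. This is at most $\sum_iD_i^2$, by the reverse triangle inequality on one-letter words.

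Given the counts, the subwords are independent. Under $\nu$, we have $\mathbb P(t_i=t)\le\alpha_i^t/t!$. Apply $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$ to the square roots of the signatures at each length $t$. This gives
$$\mathbb E\,H^2\big(P^{t_i}_{\nu^{(i)}},P^{t_i}_{\nu'^{(i)}}\big)\le4D_i^2.$$
By subadditivity and Jensen's inequality, the expected conditional TV distance is at most $2(\sum_iD_i^2)^{1/2}$. Adding the distance between the count laws proves the claim. ∎

### C.2 Proof of the upper bound in Theorem 1

We give each profile a short description, such that equal descriptions imply close IOS laws. Put $k=\lceil5\ln N\rceil$.

**Step 1: regular pieces.** Let $a_y$ be the mass of letter $y$ in a piece. Call $y$ *heavy* if $a_y>N^{-3}$. Call the piece *regular* if it can be cut into $k$ consecutive intervals, each giving mass at least $a_y^{3/2}$ to every heavy letter $y$. A piece with no heavy letter is regular.

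Start from pieces of mass $1/(4q^5)$. If a piece is not regular, repeatedly remove from its left the shortest interval that gives mass at least $a_y^{3/2}$ to every heavy letter. This succeeds fewer than $k$ times. Counting the remainder, we get at most $k$ subpieces. In each, some heavy letter $y$ has mass at most $a_y^{3/2}$. Charge the subpiece to that letter, discard empty subpieces, and recurse.

Along a branch of the recursion, masses never increase. Each charge multiplies $\ln(1/a_y)\ge1$ by at least $3/2$. A letter is charged only while $\ln(1/a_y)<3\ln N$, hence $\mathcal O(\ln\ln N)$ times. The process therefore ends with at most

$$B_0=4q^5N\,k^{\mathcal O(\ln\ln N)}=Ne^{\mathcal O((\ln\ln N)^2)}\tag{6}$$

pieces, all regular.

Fix one piece, with signature $S$, and put $A(w)=\prod_ia_{w_i}$. Call $w$ *good* if $|w|\le k$ and all its letters are heavy. Placing the $i$th letter in the $i$th interval shows that

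$$S(w)\ge A(w)^{3/2}\qquad\text{for good }w.\tag{7}$$

The other words have total $S$-mass at most $2^{-k}+2qN^{-3}=\mathcal O(N^{-3})$.

**Step 2: a tree of tables.** Let $\lambda$ be the average of the probability densities $\nu_y/a_y$ over the letters present in the piece, so that $\nu_y\le qa_y\lambda$. Let $J$ be the least integer with $q^{J^2}\ge B_0\ln N$. By (6),
$$q^J=\exp\big(\sqrt{\ln q\ln N}+\mathcal O(1)\big).$$

Subdivide the piece as a $q$-ary tree of intervals of depth $J$, with $\lambda$-mass $q^{-j}$ for each node at depth $j$. For each node $I$ at depth $j$, store $S_I(w)$ for $1\le|w|\le J-j+1$. This *table* has at most $2(J+1)q^{J+1}$ entries, all in $[0,1]$.

For $I$ at depth $j$, with children $I^1,\dots,I^q$, define

$$G_I(w)=\begin{cases}S_I(w),&|w|\le J-j+1,\\ \sum_{w=w^1\cdots w^q}\prod_{i}G_{I^i}(w^i),&|w|>J-j+1,\ j<J,\\ 0,&|w|>1,\ j=J.\end{cases}\tag{8}$$

Let $G(w)$ be the value at the root for $|w|\le k$, and zero for longer words.

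Call a configuration of points *bad* if there is a root-to-leaf chain $I_0\supset\dots\supset I_J$ in which each $I_j$ contains at least $J-j+2$ points. By induction in (8), for $|w|\le k$, $G(w)$ is the integral (2) restricted to configurations that are not bad.

A bad configuration contains distinct points $z_0,\dots,z_J$ such that, for each $j\ge1$, $z_j$ lies in the depth-$j$ node containing $z_0$. To find them, choose two points in the leaf and then one new point at each higher level.

Among $t$ independent points of law $\lambda$, there are at most $t!$ choices of such indices. Each choice succeeds with probability $\prod_{j=1}^Jq^{-j}\le q^{-J^2/2}$. Badness is symmetric in the points, so restricting to increasing configurations divides the bound by $t!$. Hence

$$0\le S(w)-G(w)\le q^{-J^2/2}\,q^{|w|}A(w)\qquad(|w|\le k).\tag{9}$$

For good words, (7) and (9) give
$$\big(\sqrt{S(w)}-\sqrt{G(w)}\big)^2\le\frac{(S(w)-G(w))^2}{S(w)}\le q^{-J^2}q^{2|w|}A(w)^{1/2}.$$
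Since $\sum_ya_y\le1/(4q^5)$, we have $q^2\sum_y\sqrt{a_y}\le1/2$, so the sum over lengths is geometric. For all other words, use $(\sqrt S-\sqrt G)^2\le S$. We obtain

$$\sum_w\big(\sqrt{S(w)}-\sqrt{G(w)}\big)^2\le2q^{-J^2}+\mathcal O(N^{-3}).\tag{10}$$

**Step 3: counting.** A word of length $t$ has at most $q^t$ factorizations into $q$ possibly empty words. Thus $G(w)$ is a fixed polynomial in the table: a sum of at most $q^{Jk}$ products, each of at most $k$ entries.

Put $\zeta=N^{-3}/(2kq^{(J+1)k})$, so that $\ln(1/\zeta)=\mathcal O(\ln^2N)$. If two tables agree entrywise within $\zeta$, then
$$\sum_w(\sqrt G-\sqrt{G'})^2\le\sum_w|G-G'|\le N^{-3}.$$

Describe a profile by its number of pieces and their tables, rounded down to multiples of $\zeta$. By (10) and Lemma 4, two profiles with the same description have IOS laws within TV distance $\mathcal O((\ln N)^{-1/2})$. The number $M$ of descriptions satisfies
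$$\ln M=\mathcal O\big(B_0Jq^{J}\ln^2N\big)\le N\exp\Big(\sqrt{\ln q\ln N}+\mathcal O((\ln\ln N)^2)\Big).$$
Choose one profile for each description that occurs, and apply Lemma 1. ∎

### C.3 Proof of the upper bound in Theorem 2

**Lemma 5** (Averaging)**.** *Let $K\ge2$, and let $\nu$ be a profile on $[0,1]$ giving mass $1/K$ to each interval of the uniform $K$-grid. For each $y$, take a refinement of that grid with at most $2K$ cells, each of $\nu_y$-mass at most $u_y$, where $\sum_yu_y\le2/K$. Let $\bar\nu_y$ be the average of $\nu_y$ on each of its cells. Then $D^2(\nu,\bar\nu)\le C\ln K/K^2$.*

*Proof.* For $t$ assets, change the law of one asset at a time from $\nu$ to $\bar\nu$. In one such step, reveal the other $t-1$ assets. The word is then determined by the letter of the remaining asset and the gap in which it falls. Under either law, each revealed asset lies in a given cell with probability at most $1/K$.

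Fix $y$, and put $u=u_y$. Let $v_1,v_2,\dots$ be its cell masses, and $V_{ij}=v_i+\dots+v_j$. For a gap with endpoints in cells $i\le j$, both its $\nu_y$-mass and its $\bar\nu_y$-mass lie in $[(V_{ij}-v_i-v_j)_+,V_{ij}]$. Its contribution to $H^2$ is therefore at most $2(v_i^2+v_j^2)/V_{ij}$. For each $i$,

$$\sum_{j\ge i}\frac{v_j^2}{V_{ij}}\le2u\sum_{j\ge i}\frac{v_j}{u+V_{ij}}\le2u\ln(1+2K),\tag{11}$$

and the symmetric bound holds for each $j$.

The expected number of interior gaps with endpoints in cells $i,j$ is at most $t^2/K^2$. The first gap ends in cell $j$ with probability at most $t/K$, and then contributes at most $v_j^2/V_{1j}$. The last gap is symmetric. By (11), letter $y$ contributes $\mathcal O(t^2u_y\ln K/K)$ in expectation.

Each step thus costs $\mathcal O(t^2\ln K/K^2)$ in $H^2$. The triangle inequality gives $H^2(P^t_\nu,P^t_{\bar\nu})=\mathcal O(t^4\ln K/K^2)$. Finally, $D^2=\sum_tH^2(P^t_\nu,P^t_{\bar\nu})/t!$. ∎

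Take $K=\lceil\sqrt N\ln N\rceil$ and $\zeta=(Nq)^{-3}$. In each unit interval of $[0,N]$, and for each letter $y$ of mass $a_y$ there, refine the $K$-grid by the $K$-quantiles of $\nu_y$, rounded down to multiples of $\zeta$. Since $\nu_y\le1$, Lemma 5 applies with $u_y=a_y/K+\zeta$. Lemma 4 then gives
$$\mathrm{TV}(P^N_\nu,P^N_{\bar\nu})=\mathcal O((\ln N)^{-1/2}).$$

Describe $\nu$ by these cut points and by the cell masses rounded down to multiples of $\zeta$. If two profiles have the same description, their averaged versions have IOS laws within TV distance $NqK\zeta=o(1)$. The number of descriptions satisfies
$$\ln M=\mathcal O\big(NqK\ln(Nq)\big)=\mathcal O\big(qN^{3/2}\ln^2(Nq)\big).$$
Lemma 1 completes the proof. ∎

### C.4 A reduction for the lower bounds

Put $\ell=\ln^2N$. A *gadget* is a profile $g$ on $[0,1]$ of mass at most one. Its *block* $[g]$ consists of letter $\mathtt1$ with mass $\ell$, then $g$, then letter $\mathtt2$ with mass $\ell$. The two outer parts are *markers*. Write $Q_g=\Pi_{[g]}$. Under $Q_g$, the word length is Poisson with mean at most $3\ell$, so it exceeds $8\ell$ with probability at most $e^{-2\ell}$.

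**Lemma 6.** *Let $\mathcal A$ be a finite family of at least $16$ gadgets of equal mass. Suppose that all distinct $g,g'\in\mathcal A$ satisfy $g_y\le3g'_y$ for every $y$, and*
$$\ell^2/N\le H^2(Q_g,Q_{g'})\le\Delta/N.$$
*If $m\ell\Delta=o(N\ln|\mathcal A|)$, then $\mathcal R(N,q,m)\to1$.*

*Proof.* Let $B=\lfloor N/(6\ell)\rfloor$. Greedy selection gives a code $\mathcal C\subset\mathcal A^B$ with pairwise Hamming distances at least $B/2$ and
$$|\mathcal C|\ge\frac{|\mathcal A|^B}{2^B|\mathcal A|^{B/2}}\ge|\mathcal A|^{B/4}.$$
For $c\in\mathcal C$, concatenate the blocks $[c_1],\dots,[c_B]$, and complete the mass to $N$ with letter $\mathtt1$. Let $P_c$ be the resulting IOS law. The blocks have total mass at most $N/2$. By (5), the joint law of the block words is at most $4\bigotimes_iQ_{c_i}$.

*Separation.* Let $h=\lceil\ell/2\rceil$. With probability $1-o(1)$, every marker contains at least $h$ assets and every gadget contains fewer than $h$. On this event, the block words can be recovered from the IOS word. The last block ends at the last $\mathtt2$, and the earlier boundaries are the centers of the occurrences of $\mathtt2^h\mathtt1^h$ before it.

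For $c\ne c'$, the two product laws have $1-H^2/2\le\exp(-B\ell^2/(4N))=o(1)$. Some test therefore separates them with error $o(1)$. By the domination above, the same test works for the actual block words. Hence $\mathrm{TV}(P_c,P_{c'})=1-o(1)$, uniformly in $c\ne c'$.

*Information.* We have $Q_g(w)\le3^{|w|}Q_{g'}(w)$. The elementary inequality $x\ln x-x+1\le C(1+\ln_+x)(\sqrt x-1)^2$ gives
$$\mathrm{KL}(Q_g\|Q_{g'})\le C\sum_w(1+2|w|)\big(\sqrt{Q_g(w)}-\sqrt{Q_{g'}(w)}\big)^2=\mathcal O(\ell\Delta/N),$$
where we split the sum at length $8\ell$.

The block lengths have the same law under all hypotheses, and the block words are independent given their lengths. Data processing, the chain rule and (5) yield
$$\mathrm{KL}(P_c\|P_{c'})\le4\sum_i\mathrm{KL}(Q_{c_i}\|Q_{c'_i})=\mathcal O(B\ell\Delta/N).$$
Consequently $m\max\mathrm{KL}=o(\ln|\mathcal C|)$.

*Conclusion.* Fix an integer $L\ge3$. By the separation bound, any $L$ of the laws $P_c$ give probability $1-o(1)$ to $L$ disjoint sets, one each. Any $\hat P$ gives mass at most $1/L$ to one of these sets. So, for large $N$, fewer than $L$ hypotheses lie within TV distance $1-2/L$ of $\hat P$.

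By Lemma 2, this list contains the true hypothesis with probability $o(1)$. Thus $\liminf\mathcal R\ge1-2/L$, and $L$ is arbitrary. ∎

### C.5 Proof of the lower bound in Theorem 1

Put $s=\lceil(\ln N)^{1/4}\rceil$ and $k_0=\sqrt{\ln N/\ln q}$. Let $k=rs$ be the largest multiple of $s$ not exceeding $k_0-C_0s$, where the constant $C_0$ is chosen below. Then $r=\mathcal O(s)$.

**Step 1: many signed profiles.** In this step, densities may be negative. Definition (2) and the concatenation rule still apply. The *length* of $\gamma$ is $\sum_y\int|\gamma_y|$. Multiplying $\gamma$ by $h$ multiplies the degree-$t$ part of its signature by $h^t$. Reversing $\gamma$ and changing its sign gives a profile $\gamma^{-1}$ with inverse signature.

Write $[\![\gamma,\gamma']\!]$ for the concatenation $\gamma\gamma'\gamma^{-1}\gamma'^{-1}$. Suppose that $S_\gamma=1+u+\cdots$ and $S_{\gamma'}=1+u'+\cdots$, where $u,u'$ are homogeneous and the dots denote higher degrees. Then
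$$S_{[\![\gamma,\gamma']\!]}=1+[u,u']+\cdots,$$
where the dots have degree greater than $\deg u+\deg u'$.

Let $b=\lceil q^s/(2s)\rceil$, so that $2b\le q^s$. By Lemma 3, there are linearly independent brackets $\beta_1,\dots,\beta_b$, each of $s$ letters. Iterated commutators of unit one-letter profiles give $\gamma_i$ of length at most $2^{s+1}$, with $S_{\gamma_i}=1+\beta_i+\cdots$.

The $\beta_i$ are independent and homogeneous of the same degree, so their $r$-fold products are linearly independent. Lemma 3 therefore applies to them as variables. It gives a set $\mathcal I\subset[b]^r$ of size $n\ge b^r/(2r)$ such that the brackets
$$\beta_{\mathbf i}=[\beta_{i_1},[\beta_{i_2},\dots,\beta_{i_r}]],\qquad\mathbf i\in\mathcal I,$$
are linearly independent. They have degree $k$ and integer coefficients, and

$$\ln n\ge k\ln q-r\ln(2s)-\ln(2r)\ge\sqrt{\ln q\ln N}-\mathcal O(s\ln\ln N).\tag{12}$$

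Set $h_j=q^{-sj}/(r2^{s+1})$. For $E\subset\mathcal I$ and each prefix $\mathbf p\in[b]^{j-1}$, define the concatenations
$$\Gamma_{\mathbf p}=\prod_{i:\ \mathbf pi\in E}h_r\gamma_i\quad(j=r),\qquad\Gamma_{\mathbf p}=\prod_{i=1}^b[\![h_j\gamma_i,\Gamma_{\mathbf pi}]\!]\quad(j<r).$$
Let $\Gamma^E$ be the profile for the empty prefix. The maximal lengths at level $j$ satisfy $\Lambda_j\le2b(2^{s+1}h_j+\Lambda_{j+1})$, with $\Lambda_{r+1}=0$. So $\Gamma^E$ has length at most $\sum_j(2b)^j2^{s+1}h_j\le1$. By induction,

$$S_{\Gamma^E}=1+\rho\sum_{\mathbf i\in E}\beta_{\mathbf i}+\cdots,\qquad\rho=\prod_{j=1}^rh_j^s=\exp\big(-\tfrac12k^2\ln q-\mathcal O(ks)\big).\tag{13}$$

Thus, if $E\ne E'$, the two signatures differ by at least $\rho$ on some word of length $k$.

**Step 2: many gadgets.** Parametrize $\Gamma^E$ on $[0,1]$ with $\sum_y|\Gamma^E_y|\le1$. By (13), each $\Gamma_y^E$ has integral zero. For $0\le j\le k$, put
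$$g^{E,j}_y=\frac1q\Big(1+\frac j{2k}\Gamma^E_y\Big).$$
These gadgets have mass one and densities in $[1/(2q),3/(2q)]$. Let $\mathcal G$ be the finite set of all of them.

For $|w|=k$, the number $S_{g^{E,j}}(w)$ is a polynomial in $j$ of degree at most $k$. Its $k$th difference is
$$\sum_{j=0}^k(-1)^{k-j}\binom kjS_{g^{E,j}}(w)=k!\,(2kq)^{-k}S_{\Gamma^E}(w).$$
Hence, for $E\ne E'$, there are $j$ and $w$ with

$$|S_{g^{E,j}}(w)-S_{g^{E',j}}(w)|\ge\rho\,(4eq)^{-k}.\tag{14}$$

We transfer this separation to the block laws. By the Poisson factorial moment formula, $S_{[g]}(v)$ is the expected number of occurrences of $v$ as a subsequence of $W\sim Q_g$. For $|v|\le k$, this count is at most $(1+|W|)^k$, whose $L^2$ norm is at most $(C\ell)^k$. Cauchy–Schwarz gives
$$|S_{[g]}(v)-S_{[g']}(v)|\le2(C\ell)^kH(Q_g,Q_{g'}).$$
Since $S_g=e^{-\ell\mathtt1}S_{[g]}e^{-\ell\mathtt2}$, it follows that $|S_g(w)-S_{g'}(w)|\le\ell^{\mathcal O(k)}H(Q_g,Q_{g'})$ for $|w|=k$.

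The pair in (14) therefore has block laws at Hellinger distance at least $\exp(-\frac12k^2\ln q-C_1ks)$, with $C_1$ independent of $C_0$. Also,
$$k^2\ln q\le k_0(k_0-C_0s)\ln q=\ln N-C_0k_0s\ln q.$$
For $C_0$ large enough, the distance thus exceeds $\eta:=6\ell/\sqrt N$.

For $\theta\in(0,1]$, put $H_\theta(g,g')=H(Q_{\theta g},Q_{\theta g'})$. Let $\mathcal N(\theta,x)$ be the least number of sets of $H_\theta$-diameter at most $x$ that partition $\mathcal G$. In a partition for $(\theta,x)=(1,\eta)$, the parts containing $g^{E,0},\dots,g^{E,k}$ determine $E$. Consequently

$$\ln\mathcal N(1,\eta)\ge\frac{n\ln2}{k+1}.\tag{15}$$

**Step 3: a local packing at radius $\eta$.** Lemma 6 also needs the gadgets to be close to each other. Let $p=1/(1000\ell)$ and $\theta'=(1-p)\theta$. We claim that

$$H_\theta(g,g')\le2H_{\theta'}(g,g')+3e^{-\ell/2}.\tag{16}$$

Let $\mathsf T$ be the kernel that deletes each letter independently with probability $p$, prepends a $\mathrm{Poisson}(p\ell)$ number of $\mathtt1$'s, and appends an independent $\mathrm{Poisson}(p\ell)$ number of $\mathtt2$'s. It maps $Q_{\theta g}$ to $Q_{\theta'g}$. It makes no deletion or insertion with probability $\kappa(w)=(1-p)^{|w|}e^{-2p\ell}$. So $\mathsf T=\kappa\,\mathrm{Id}+\mathsf T_1$, where $\mathsf T_1\ge0$ has total mass $1-\kappa(w)$ at $w$.

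Put $f=Q_{\theta g}-Q_{\theta g'}$, $R=Q_{\theta g}+Q_{\theta g'}$ and $\|f\|_R^2=\sum f^2/R$. Then $H_\theta\le\|f\|_R$ and $\|\mathsf Tf\|_{\mathsf TR}\le\sqrt2H_{\theta'}$.

Signatures are monotone in nonnegative densities, so $\mathsf TR\le e^pR$. Moreover, $\mathsf TR\ge\mathsf T_1R$ and $(\mathsf T_1f)^2\le\mathsf T_1R\cdot\mathsf T_1(f^2/R)$. Therefore
$$\|\mathsf Tf\|_{\mathsf TR}\ge\|\kappa f\|_{\mathsf TR}-\|\mathsf T_1f\|_{\mathsf TR}\ge e^{-p/2}\|\kappa f\|_R-\|\sqrt{1-\kappa}\,f\|_R.$$
For $|w|\le8\ell$, we have $\kappa\ge0.99$. Longer words contribute at most $e^{-\ell}$ to $\|f\|_R^2$. The right side is thus at least $0.8\|f\|_R-2e^{-\ell/2}$, which proves (16).

It follows that $\mathcal N(\theta,\eta)\le\mathcal N(\theta',\eta/3)$. Let $\theta_i=(1-p)^i$ and $T=\lceil(\ln N)/p\rceil=\mathcal O(\ell^2)$. Since $\theta_T\le1/N$, the gadget $\theta_Tg$ contains no asset with probability at least $1-1/N$. So $H^2_{\theta_T}\le2/N$ and $\mathcal N(\theta_T,\eta)=1$. Telescoping gives
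$$\mathcal N(1,\eta)=\prod_{i=1}^T\frac{\mathcal N(\theta_{i-1},\eta)}{\mathcal N(\theta_i,\eta)}\le\prod_{i=1}^T\frac{\mathcal N(\theta_i,\eta/3)}{\mathcal N(\theta_i,\eta)}.$$

By (15), some $\theta=\theta_i$ has ratio at least $e^d$, where $d=n\ln2/((k+1)T)$. For this $\theta$, some part of an optimal $\eta$-partition needs at least $e^d$ sets of diameter $\eta/3$ to cover it. A maximal $\eta/6$-separated subset of that part has at least $e^d$ elements.

Multiplying these gadgets by $\theta$ gives a family $\mathcal A$ as in Lemma 6, with $\Delta=36\ell^2$ and $\ln|\mathcal A|\ge d$. Hence $\mathcal R\to1$ whenever $m\ell^3=o(Nd)$. Together with (12), this proves the lower bound. ∎

### C.6 Proof of the lower bound in Theorem 2

Let $K=\lfloor\sqrt N/(60\ell)\rfloor$. Besides the two marker letters, use $K$ *ruler* letters $r_1,\dots,r_K$ and $q'=q-K-2\ge q/2$ *data* letters. Let $I_1,\dots,I_K$ be the uniform grid on $[0,1]$. Let $\phi_j$ equal $1$ on the first half of $I_j$ and $-1$ on its second half.

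For $\xi\in\{\pm1\}^{K\times q'}$, define a gadget of mass one as follows. On $I_j$, ruler $r_j$ has density $1/2$, and each data letter $y$ has density
$$\frac1{2q'}\Big(1+\frac12\xi_{jy}\phi_j\Big).$$
The gadget uses neither marker letter, so $H^2(Q_g,Q_{g'})=e^{-1}D^2(g,g')$.

Consider the two-letter word $yr_j$. Its signature coefficient is at most $1/(4q'K)$ and depends on $\xi$ only through $\xi_{jy}$. The primitive of $\phi_j$ has integral $1/(4K^2)$, so flipping $\xi_{jy}$ changes the coefficient by $1/(16q'K^2)$. Each differing sign thus contributes at least $1/(256q'K^3)$ to $D^2$.

Greedy selection and Hoeffding's inequality give at least $e^{q'K/8}$ sign arrays that pairwise differ in at least $q'K/4$ places. For these,
$$H^2(Q_g,Q_{g'})\ge\frac1{3000K^2}\ge\frac{\ell^2}N.$$

Now apply Lemma 5. Use the grid itself for the data letters, and split $I_j$ into $K$ equal cells for ruler $r_j$. All our gadgets have the same averaged version. Therefore $H^2(Q_g,Q_{g'})=\mathcal O(\ln K/K^2)=\mathcal O(\ell^3/N)$.

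Lemma 6 applies with $\Delta=\mathcal O(\ell^3)$ and $\ln|\mathcal A|\ge qK/16$. Its condition holds when $m=o(qN^{3/2}/\ell^5)$, and in particular when $m\le qN^{3/2}/\ln^{11}N$. ∎

### C.7 Proof of Proposition 3

Assign each pair $Z=(X,Y)$ to the *column* $\lceil NF(X)\rceil$ and the *cell* $(\lceil NF(X)\rceil,Y)$. Let $\sigma$ be the list of cells of $N$ pairs, in score order. By data processing, it suffices to bound the error for the law of $\sigma$. We keep the notation $P,\hat P$ for its true and resampled laws.

The estimate $\hat P$ is a U-statistic [Hoeffding, 1948]. Two independent resamples share exactly $k$ pairs with probability at most $\binom Nkm^{-k}$. Hence

$$\mathbb E\,\chi^2(\hat P\|P)\le\sum_{k=1}^N\frac{(N/m)^k}{k!}\,\kappa_k,\qquad\kappa_k=\sum_\sigma\frac{\mathbb E\,f_\sigma(Z_1,\dots,Z_k)^2}{P(\sigma)},\tag{17}$$

where $f_\sigma$ is the conditional probability of $\sigma$ given $Z_1,\dots,Z_k$. Splitting according to their cells $\mathbf c$ gives
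$$\kappa_k\le\sum_{\sigma,\mathbf c}\Big(\sup_{\mathbf z\in\mathbf c}f_\sigma(\mathbf z)\Big)\,\mathbb P(\mathbf c\mid\sigma).$$
The supremum is at most the probability that $\sigma$ can be obtained by inserting $\mathbf c$ into the list of the other $N-k$ pairs.

Insert the $k$ cells one at a time. Let $n_j$ and $n_{jy}$ be the current column and cell counts. A cell $(j,y)$ has at most $n_j+1$ possible positions. By exchangeability, it contributes the factor $n_{jy}+1$ to the numerator of $\mathbb P(\mathbf c\mid\sigma)$. The denominator is $N!/(N-k)!\ge(N/e)^k$.

Summing over the inserted cell and its position gives at most
$$\sum_j(n_j+1)(n_j+q)\le2q(W+k^2),\qquad W=\sum_j(n^0_j+1)^2,$$
where $n^0_j$ are the column counts before any insertion.

The sum $\sum_j(n_j^0)^2$ equals the sum, over those $N-k$ pairs, of the count in each pair's own column. Each such count is stochastically at most $1+\mathrm{Bin}(N,1/N)$, whose $L^k$ norm is $\mathcal O(k)$. Minkowski's inequality gives $\|W+k^2\|_k=\mathcal O(Nk)$, and so $\kappa_k\le(Cqk)^k$.

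Substituting in (17) yields $\mathbb E\chi^2\le\sum_{k\ge1}(C'qN/m)^k$. If $C'qN/m\le1/2$, the claim follows from $\mathrm{TV}\le\sqrt{\chi^2}$ and Jensen's inequality. Otherwise it follows from $\mathrm{TV}\le1$. ∎
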